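\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\typ}{\operatorname{typ}}
\newcommand{\pr}{\mathrm{pr}}

\title{\bf Fractional imputation using Gaussian mixtures with unequal covariances when no record is complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When there are many items, no record is complete and imputation must rely on a model. We study Gaussian mixtures with unknown, unequal covariance matrices, bounded item means, and covariance eigenvalues in a fixed interval. The data are missing at random, by an unknown mechanism that can be thinned to independent item response at rate $\eta$. We prove a dimension-free inequality that bounds the distance between two mixtures by the distance between their incomplete records. Consequently, fractional imputation from the maximum likelihood fit needs a sample size only polynomial in the number of items, the number of components and the inverse error. No separation of the components is required. When the numbers of items and components lie between $(\log n)^5$ and $n^{o(1)}$, the exponent of the minimax rate for bounded estimands is $\eta^{2+o(1)}$ as $\eta\to0$. If the covariances within a mixture differ by a slowly vanishing amount in operator norm, the minimax rate is $n^{-\rho^2/2+o(1)}$ and fractional imputation attains it. Here $1-\rho$ is the largest fraction of missing information about a component mean.
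\end{abstract}

\section{Introduction}

Item nonresponse affects almost every large survey or clinical study, and imputation is the usual remedy. Multiple imputation (Rubin, 1996) and fractional imputation (Kim, 2011) both aim at a completed file that serves analyses not specified in advance. For this purpose the imputation model has to recover the joint distribution of all the items.

Gaussian mixtures are a common choice of model (Di Zio et al., 2007). Sang and Kim (2018) combined them with fractional imputation, in order to avoid both the bias of a parametric model and the curse of dimensionality. They treat a fixed number $p$ of items and a common covariance matrix, and they note that the covariance may be allowed to vary across components. Their positivity condition asks only that each item have a response rate bounded away from zero. Semiparametric theory for nonmonotone data usually asks for much more, namely a lower bound on the probability of a complete record (Robins et al., 1994; Sun and Tchetgen Tchetgen, 2018). With 200 items, each answered independently with probability $0.9$, that probability is below $10^{-9}$.

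This leaves a basic question. If only item-level response probabilities are bounded below, does a flexible Gaussian mixture escape the curse of dimensionality, and at what price? The likelihood controls the distribution of the incomplete records. The difficulty is to pass from there to the joint distribution, from which no observation is ever seen. Overlapping components can cancel almost exactly in all the marginals that are observed.

In this paper we answer the question for mixtures with unknown, unequal covariances, under the conditions (A1)--(A4) below. First, the sample size needed is polynomial in $p$, in the number $G$ of components and in the inverse error. Second, nonresponse changes the exponent of the rate. For $p$ and $G$ between $(\log n)^5$ and $n^{o(1)}$, $n$ incomplete records are worth $n^\beta$ complete ones in the worst case, where $\beta=\eta^{2+o(1)}$ as the response rate $\eta$ tends to zero. Third, for mixtures whose covariances are nearly equal, we determine the exponent exactly. It is $\beta=\rho^2$, the square of the smallest fraction of observed information about a mean.

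Several lines of earlier work are related. With complete data, about $Gp^2$ observations suffice to learn a Gaussian mixture in total variation (Ashtiani et al., 2018). Doss et al.\ (2023) obtained dimension-free comparisons of distances between location mixtures, with constants that grow faster than exponentially in $G$. For nonmonotone data missing at random, Ch\'erief-Abdellatif and N\"af (2026) and Zou et al.\ (2026) studied nonparametric density estimation. Even (2026) studied the clustering of Gaussian mixtures with missing entries. In covariance estimation, missing entries replace $n$ by $n\eta^2$ (Lounici, 2014). Our results show that for mixtures such a factor moves into the exponent.

The closest results concern lossy population recovery. There, the probabilities of individual binary strings are estimated from records with independently erased entries. Moitra and Saks (2013) proved a polynomial bound by complex analysis, and Polyanskiy et al.\ (2017) found the exact exponent. We borrow from them the use of analytic continuation. Their arguments factor over the items, which is not possible when each component has its own dependence structure. To our knowledge, no polynomial bound was previously available in that case.

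Section 2 gives the setup and Section 3 the method. The main results are in Section 4. Section 5 adds a categorical auxiliary variable, and Section 6 concludes. All proofs are in the Appendix.

\section{Basic Setup}

Let $Y_1,\dots,Y_n$ be independent copies of $Y=(y_1,\dots,y_p)$, which has density $f_0$. We consider the parameters
\[
\theta=E\{U(Y)\},\qquad |U|\le1 .
\]
These include all population proportions and the values of bounded estimating functions. The imputer does not know which $U$ will be used.

Let $R=(r_1,\dots,r_p)$ be the vector of response indicators. We observe independent copies of $(R,Y_{obs})$. For a pattern $r$ or a set $S$ of items, $y_r$ and $y_S$ denote the corresponding subvectors, and $f_r$ and $f_S$ the marginals of a density $f$. The data are missing at random (Rubin, 1976) if
\begin{equation}\label{mar}
\pr(R=r\mid Y=y)=\pi_r(y_r)\quad\text{for all $r$ and $y$}.
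\end{equation}
An incomplete record then has density $q_f(r,y_r)=\pi_r(y_r)f_r(y_r)$, and the unknown $\pi$ drops out of the likelihood.

A random set \emph{of rate $\eta$} contains each item independently with probability $\eta$. For such a set $S$, define
\[
d(f,f')=\frac12\int|f-f'|,\qquad d_\eta(f,f')=E\,d(f_S,f'_S).
\]
The first distance governs the error for all $U$ at once. The second is the distance that incomplete records reveal.

\section{Proposed method}

We use the model
\[
f=\sum_{g=1}^G\alpha_g\,\cN(\mu_g,\Sigma_g),\qquad \alpha_g\ge0,\quad \sum_{g=1}^G\alpha_g=1,
\]
where $\cN$ denotes a normal density. Fix constants $\mu_{\max}>0$ and $0<\lambda<1\le\Lambda$. The parameters are restricted as follows.
\begin{itemize}
\item[](A1) $|\mu_{gj}|\le\mu_{\max}$ for every component $g$ and item $j$.
\item[](A2) $\lambda I\le\Sigma_g\le\Lambda I$, and the diagonal entries of $\Sigma_g$ are at most one.
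\end{itemize}
The bound on the diagonal fixes the unit of measurement. Condition (A1) allows the means to be of order $\sqrt p$ apart. There is no lower bound on the weights or on the distances between components.

Let $\cF(G,\kappa)$ be the set of these mixtures for which $\|\Sigma_g-\Sigma_{g'}\|\le\kappa$ for all $g,g'$, where $\|\cdot\|$ is the operator norm. The case $\kappa=0$ is the model with a common unknown covariance. The case $\kappa=\infty$ places no relation between the covariances.

The procedure is that of Sang and Kim (2018), applied to this model. Fix $\kappa$ and a largest order $\bar G$.
\begin{itemize}
\item[]\emph{Fitting step.} Let $\ell(f)=\sum_i\log f_{R_i}(Y_{i,obs})$. Choose $\hat f$ to minimize
\[
-2\ell(f)+\phi(G)\log n\quad\text{over $f\in\cF(G,\kappa)$ and $G\le\bar G$}.
\]
Any penalty with $0\le\phi(G)\le3\bar Gp^2$ is allowed, in particular that of BIC.
\item[]\emph{I-step.} For each record $i$ and fitted component $g$, choose $M_{ig}\ge1$. Independently draw $M_{ig}$ completed records $Y_i^{*(gj)}$ from the conditional normal distribution of that component given $Y_{i,obs}$.
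\item[]\emph{W-step.} Put $w^*_{igj}=\hat p_{ig}/M_{ig}$, where $\hat p_{ig}$ is the fitted probability of component $g$ given $Y_{i,obs}$.
\end{itemize}
The estimator is
\[
\hat\theta=\frac1n\sum_{i=1}^n\sum_g\sum_{j=1}^{M_{ig}}w^*_{igj}\,U(Y_i^{*(gj)}).
\]
Our theory concerns the global optimum in the fitting step. We make no claim about the cost of finding it.

\section{Asymptotic theory}

We assume the following about the response mechanism, for some $\eta\in(0,1)$.
\begin{itemize}
\item[](A3) The data are missing at random in the sense of \eqref{mar}.
\item[](A4) A subset $S$ of the observed items can be selected, by a randomized rule applied to $(R,Y_{obs})$, so that $S$ has rate $\eta$ given $Y=y$, for every $y$.
\end{itemize}
The rule in (A4) may depend on $\pi$ and is not used by the estimator. The main example is a sequential mechanism (compare Robins and Gill, 1997). The items are asked in order, and item $j$ is answered with a probability $\pi_{(j)}\ge\eta$ that depends arbitrarily on the earlier indicators and the earlier observed answers. Keeping each observed item $j$ with probability $\eta/\pi_{(j)}$ gives (A4).

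Define
\begin{equation}\label{rho}
\rho=\rho(\eta,\lambda)=\frac{\lambda\eta}{1-\eta+\lambda\eta},
\end{equation}
so that $\lambda\eta\le\rho\le\eta$. Under (A2) and independent response at rate $\eta$, an incomplete record retains at least a fraction $\rho$ of the Fisher information about the mean of a normal component, in every direction. It retains at least a fraction $\rho^2$ of the information about the covariance. These facts are \eqref{info} below, and the example in Appendix D approaches equality in both.

Our main result is the following inequality.

\begin{theorem}\label{thm1}
Assume (A1)--(A2). The inequality
\begin{equation}\label{main}
d(f,f')\le C\,G^{C}\,d_\eta(f,f')^{\beta}
\end{equation}
holds for all $p$, all $G$ and all $f,f'\in\cF(G,\kappa)$ in each of the following cases.
\begin{itemize}
\item[(a)] $\kappa$ is arbitrary, including $\kappa=\infty$, and $\beta=c\,\eta^{2+\epsilon}$. Here $\epsilon>0$ is arbitrary, and $c>0$ and $C$ depend only on $(\epsilon,\lambda,\Lambda,\mu_{\max})$.
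\item[(b)] $\beta$ is any number in $(0,\rho^2)$ and $\kappa\le\kappa_0$. Here $\kappa_0>0$ and $C$ depend only on $(\beta,\eta,\lambda,\Lambda,\mu_{\max})$.
\end{itemize}
\end{theorem}

In (b), the covariances of $f$ are not assumed to be close to those of $f'$. The proof is in Appendices A and B. Its central step shows, roughly, that a small difference between two mixtures is detected by one oscillating function $e^{ih(Y)}$ with $h$ quadratic. A Horvitz--Thompson argument then replaces $h$ by a function of the observed items, which multiplies its variance by at most $\rho^{-2}$.

We now apply the inequality to imputation. The true density need not be a mixture. Let $a_0^2=\inf_{f\in\cF(\bar G,\kappa)}\int f_0\log(f_0/f)$.

\begin{theorem}\label{thm2}
Assume (A1)--(A4), and let $(\kappa,\beta)$ be as in either case of Theorem \ref{thm1}. For all $n\ge2$, $p$, $\bar G$, $f_0$ and $|U|\le1$,
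\[
E\,d(\hat f,f_0)+E|\hat\theta-\theta|\le C\,\bar G^{\,C}\Big(a_0^2+\frac{p^2\log n}{n}\Big)^{\beta/2},
\]
where $C$ depends on the same quantities as in that case of Theorem \ref{thm1}.
\end{theorem}

The proof is in Appendix C. When the model holds, error $t$ is reached once $n/\log n\ge p^2(C\bar G^C/t)^{2/\beta}$. For large $p$ this is far below the sample size $\eta^{-p}$ at which independent response produces its first complete record.

The next theorem shows that the loss in the exponent cannot be avoided.

\begin{theorem}\label{thm3}
Suppose that $p\ge(\log n)^5$, $G\ge(\log n)^2$ and $\kappa\ge1/\log n$. Let the items be observed independently with known probability $\eta$, independently of $Y$. For every $\epsilon>0$ and all large $n$, there is a function $|U|\le1$ such that every estimator $\tilde\theta$ satisfies
\[
\sup_{f_0\in\cF(G,\kappa)}E|\tilde\theta-\theta|\ge n^{-\rho^2/2-\epsilon}.
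\]
\end{theorem}

The proof, in Appendix D, uses components that all have mean zero. To combine the bounds, define
\[
\mathcal R_n=\sup_{|U|\le1}\ \inf_{\tilde\theta}\ \sup_{f_0,\pi}E|\tilde\theta-\theta|,
\qquad
\hat{\mathcal R}_n=\sup_{|U|\le1}\ \sup_{f_0,\pi}E|\hat\theta-\theta|,
\]
where $f_0\in\cF(\bar G,\kappa)$ and $\pi$ satisfies (A3)--(A4). In $\mathcal R_n$ the estimator may be designed for the given $U$. In $\hat{\mathcal R}_n$ one imputed file is used for every $U$.

\begin{corollary}\label{cor}
Assume (A1)--(A4) with fixed constants, and let $p$ and $\bar G$ lie between $(\log n)^5$ and $n^{o(1)}$.
\begin{itemize}
\item[(a)] If $\kappa=\infty$, then with $c$ and $\epsilon$ as in Theorem \ref{thm1}(a),
\[
n^{-\rho^2/2-o(1)}\le\mathcal R_n\le\hat{\mathcal R}_n\le n^{-c\eta^{2+\epsilon}/2+o(1)}.
\]
\item[(b)] If $1/\log n\le\kappa\to0$, then both $\mathcal R_n$ and $\hat{\mathcal R}_n$ equal $n^{-\rho^2/2+o(1)}$.
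\end{itemize}
\end{corollary}

This follows from Theorems \ref{thm2} and \ref{thm3}, letting $\beta\uparrow\rho^2$ in (b). For example, $\eta=0.8$ and $\lambda=0.5$ give $\rho=2/3$, and the rate in (b) is $n^{-2/9+o(1)}$. The $\sqrt n$ rate stated by Sang and Kim (2018) for fixed $p$ therefore cannot hold uniformly over these models, for any positive rate of nonresponse.

\begin{remark}\label{rem}
The loss concerns analyses that involve many items. Suppose $U$ depends only on the items in a set $T$. Since $d(f_T,f'_T)\le\eta^{-|T|}d_\eta(f,f')$, the proof of Theorem \ref{thm2} gives $E|\hat\theta-\theta|\le C\eta^{-|T|}(a_0^2+\bar Gp^2n^{-1}\log n)^{1/2}$.
\end{remark}

\section{Extension}

Let $X$ be a categorical variable with $J$ levels that is always observed. Following Sang and Kim (2018), we let the weights depend on it:
\[
f(\cdot\mid x)=\sum_{g=1}^G\alpha_g(x)\,\cN(\mu_g,\Sigma_g).
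\]
The method of Section 3 is applied with conditional densities and a penalty $0\le\phi(G)\le3\bar G(p^2+J)$. The estimand is $\theta=E\{U(X,Y)\}$, and the divergence in $a_0^2$ is averaged over $X$.

\begin{theorem}\label{thm4}
Assume (A1)--(A2), and assume (A3)--(A4) conditionally on $X$. With $(\kappa,\beta)$ and the dependence of $C$ as in Theorem \ref{thm2}, for $n\ge2$ and $|U|\le1$,
\[
E|\hat\theta-\theta|\le C\,\bar G^{\,C}\Big\{a_0^2+\frac{(p^2+J)\log n}{n}\Big\}^{\beta/2}.
\]
\end{theorem}

The number of levels enters additively, and no lower bound on their probabilities is needed. The proof is in Appendix C.

\section{Discussion}

Under (A1)--(A4), Gaussian mixture imputation escapes the curse of dimensionality, even with unequal covariances and no complete record. The price is paid in the exponent. In a regular parametric model the fraction of observed information multiplies the sample size. In the setting of Corollary \ref{cor}(b), the sample size is instead raised to the power $\rho^2$.

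Several questions remain. For $\kappa=\infty$ we have determined the power of $\eta$ in the exponent, but not the exponent itself, and we do not know whether it equals $\rho^2$. The constants $c$, $C$ and $\kappa_0$ are not explicit. The lower bound uses unequal covariances and does not cover $\kappa=0$. Efficient computation and confidence intervals are not treated.

\appendix
\section{A local inequality}

In Appendices A and B we consider sequences along which a parameter $N$ tends to infinity. Every object, including $p$, may depend on $N$. The symbols $O$ and $o$ are uniform over the components. We write
\[
x\lesssim y\quad\text{for}\quad x\le e^{o(N)}(y+e^{-N}).
\]
The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. For a signed density $\Delta$, put $\|\Delta\|_{(\eta)}=E\|\Delta_S\|_1$, where $S$ has rate $\eta$.

\begin{proposition}\label{local}
Let $\Delta=\sum_{g=1}^mc_g\,\cN(\mu_g,\Sigma_g)$, with $\sum|c_g|\le1$ and $\log m=o(N)$. Suppose that $\Sigma$ satisfies the bounds in (A2) up to $o(1)$, and that
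\[
|\mu_g|^2+\|\Sigma_g-\Sigma\|_F^2=O(N),\qquad \|\Sigma_g-\Sigma\|=o(1).
\]
Then $\|\Delta\|_1\le e^{o(N)}\big(\|\Delta\|_{(\eta)}+e^{-N}\big)^{\rho^2}$.
\end{proposition}

\subsection{Gaussian calculus}

Write $Y=L\xi$ with $LL^\T=\Sigma$. In the coordinates $\xi$, denote the components by $\cN(\mu_g,I+A_g)$, and let $F$ be the ratio of $\Delta$ to the standard normal density. In expectations, $\xi$ is standard normal, so $\|\Delta\|_1=E|F(\xi)|$. The letter $\zeta$ denotes an independent complex $p$-vector with independent standard normal real and imaginary parts. The product $a\cdot b$ is bilinear.

A \emph{symbol} is a pair $h=(a,H)$ of a complex vector and a complex symmetric matrix. Its two \emph{parts} are $(a,0)$ and $(0,H)$. Put
\[
h(z)=a\cdot z+\tfrac12z^\T Hz,\qquad X_h=h(\xi)-\tfrac12\tr H,\qquad
\langle h,h'\rangle=a\cdot a'+\tfrac12\tr(HH'),
\]
and $|h|^2=\langle h,\bar h\rangle$. Call $h$ \emph{admissible} if $|h|^2=O(N)$ and $\|H\|=o(1)$, and \emph{negligible} if in addition $|h|^2=o(N)$. The symbols $v_g=(\mu_g,A_g)$ are real and admissible. For $\|H\|\le1/2$, Gaussian integration gives
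\begin{equation}\label{mgf}
E\,e^{X_h}=\exp\{\tfrac12\langle h,h\rangle+O(\|H\|\,|h|^2)\}.
\end{equation}

Call an event \emph{rare} if, for every fixed $D$, its probability is eventually below $e^{-DN}$. By \eqref{mgf} and Chernoff's bound, any family of $e^{o(N)}$ uniformly negligible symbols $e$ satisfies $\max|X_e|=o(N)$ outside a rare event. All integrands below have $L^2$ norm at most $e^{O(N)}$. By Cauchy--Schwarz, rare events can therefore be discarded in relations $\lesssim$.

For a complex symmetric $C$ with $\|C\|=O(1)$, define $P(z;C)=\sum_gc_gP_g(z;C)$, where
\[
P_g(z;C)=\det(I-CA_g)^{-1/2}\exp\big\{v_g(z)+\tfrac12(\mu_g+A_gz)^\T(I-CA_g)^{-1}C(\mu_g+A_gz)\big\}.
\]
This is $E\exp v_g(z+Z)$ for $Z\sim\cN(0,C)$, continued analytically in $C$. For complex $V$ with $\|V\|=O(1)$,
\begin{equation}\label{semi}
\begin{gathered}
F(\xi)=P(\xi;-I),\qquad P(z;0)=E\{F(\xi)e^{z\cdot\xi-z\cdot z/2}\},\\
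E\,P(z+V\xi;C)=P(z;C+VV^\T).
\end{gathered}
\end{equation}
The integrals converge absolutely for large $N$, since $\|A_g\|\to0$.

We use the following expansion repeatedly. Let $z=a+V\xi$, where $\xi$ has any dimension and $\|V\|=O(1)$. Let $C=-wI+H$ with $w\in[0,1]$. If $(a,H)$ and $\hat h=(a,C+VV^\T)$ are admissible, then
\begin{equation}\label{expand}
\log P_g(z;C)=\langle\hat h,v_g\rangle-\tfrac w2\,\mu_g\cdot\mu_g-\tfrac{w^2}4\tr A_g^2
+X_{(V^\T\mu_g,\,V^\T A_gV)}+X_{e_g}+o(N),
\end{equation}
with $e_g$ negligible and a nonrandom remainder. Indeed, $(I-CA_g)^{-1}C=-wI+o(1)$ and $VV^\T=wI+o(1)$ in operator norm. Up to negligible symbols and $o(N)$, the three terms of $\log P_g$ are therefore
\begin{gather*}
\tfrac12\tr(CA_g)+\tfrac{w^2}4\tr A_g^2,\qquad
a\cdot\mu_g+\tfrac12\tr(A_gVV^\T)+X_{(V^\T\mu_g,\,V^\T A_gV)},\\
-\tfrac w2\,\mu_g\cdot\mu_g-\tfrac{w^2}2\tr A_g^2 .
\end{gather*}
The computation is also valid for complex admissible $v_g$. It shows that every fixed moment of $|P(z;C)|$ is at most $e^{O(N)}$.

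\begin{lemma}\label{circles}
Let $\Phi$ take values in a Banach space. Suppose there is $C_0\ge0$ such that, for every fixed $R$, $\Phi$ is eventually holomorphic near $\{|s|\le R\}$, with norm at most $e^{C_0N+o(N)}$ there. Then $\|\Phi(1)\|\lesssim\|\Phi(s)\|$ for some complex $s=s_N\to0$.
\end{lemma}

\begin{proof}
Let $R\to\infty$ so slowly that $\|\Phi\|\le e^{(C_0+1)N}$ on $|s|\le R$. Put $r=1/\log R$ and $\tau=\log(1/r)/\log(R/r)$, so that $\tau\to0$. Let $M=e^{-N}+\max_{|s|=r}\|\Phi(s)\|$. Hadamard's three circles theorem gives $\|\Phi(1)\|\le M^{1-\tau}e^{\tau(C_0+1)N}\le Me^{\tau(C_0+2)N}$.
\end{proof}

\begin{lemma}\label{perturb}
Let $z$ and $C$ be as in \eqref{expand}. Let $(a',H')$ be negligible, and let $z'=a'+V'\xi$ with $\|V'\|=o(1)$ and $\|V'\|_F^2=o(N)$. There is $\sigma\to0$ such that, for every event $\mathcal A$ determined by $\xi$,
\[
E[\,|P(z+z';C+H')|;\mathcal A\,]\lesssim E[\,|P(z+\sigma\zeta;C)|;\mathcal A\,].
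\]
\end{lemma}

\begin{proof}
We have the reproducing formula $E_\zeta\{P(z+\sigma\zeta;C)e^{b\cdot\bar\zeta}\}=P(z+2\sigma b;C)$ (Bargmann, 1961). Averaging it over a Gaussian $b$ and using \eqref{semi} gives, when $\|H'\|=o(\sigma^2)$,
\[
P(z+z';C+H')=E_\zeta\Big\{P(z+\sigma\zeta;C)\exp\Big(\frac{z'\cdot\bar\zeta}{2\sigma}+\frac{\bar\zeta^\T H'\bar\zeta}{8\sigma^2}\Big)\Big\}.
\]
The exponent is a quadratic with mean zero in $\xi$ and the real coordinates of $\zeta$. If $\sigma\to0$ slowly enough, its symbol is negligible. It is then $o(N)$ outside a rare event.
\end{proof}

For a real symbol $t=(b,B)$, put $\xi^t=(I-B)^{-1}b+(I-B)^{-1/2}\xi$. Its density relative to that of $\xi$ is proportional to $e^{X_t}$. If $t$ and $h$ are admissible, substitution shows that
\begin{equation}\label{shift}
X_h(\xi^t)=X_h(\xi)+\langle t,h\rangle+X_e(\xi)+o(N),\qquad e\text{ negligible}.
\end{equation}
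The next lemma is a mean-field approximation in the spirit of Chatterjee and Dembo (2016) and Eldan (2018). Its proof is a greedy argument of the kind used by Frieze and Kannan (1999).

\begin{lemma}\label{tilt}
Let $Q\ge0$ satisfy $\|Q\|_2\le e^{O(N)}$. Let $\mathcal V$ be a family of $e^{o(N)}$ real, uniformly admissible symbols. There are a real admissible $t$, in the span of the parts of the members of $\mathcal V$, and an event $\mathcal A$ such that
\[
E\,Q(\xi)\lesssim e^{-|t|^2/2}\,E[\,Q(\xi^t);\mathcal A\,].
\]
On $\mathcal A$ we have $X_h(\xi)=o(N)$ for all $h\in\mathcal V$ and for both parts $h$ of $t$. On $\mathcal A$, also, the relative density of $\xi^t$, evaluated at $\xi^t$, is $e^{|t|^2/2+o(N)}$.
\end{lemma}

\begin{proof}
Choose $D>0$ with $\|Q\|_2\,e^{-DN/2}\le e^{-2N}$. Choose $K\ge8D$ with $|h|^2\le KN$ on $\mathcal V$. Put $\Psi(t)=X_t-|t|^2/2$.

Given $\xi$, start from $t=0$. Suppose some $h$, either a member of $\mathcal V$ or a part of the current $t$, satisfies $|X_h-\langle t,h\rangle|>\epsilon N$. Then replace $t$ by $t\pm(\epsilon/K)h$, with the sign of $X_h-\langle t,h\rangle$. If there is no such $h$, stop. Provided $|t|^2\le KN$, a move increases $\Psi$ by at least $\epsilon^2N/(2K)$.

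Let $\mathcal H$ be the set of symbols that can be formed by at most $l=\lceil2DK/\epsilon^2\rceil+1$ moves. It has at most $(2|\mathcal V|+5)^l$ members. Let $\epsilon\to0$ so slowly that $|\mathcal H|=e^{o(N)}$, and that $\|B\|=o(1)$ and $\|B\|\,|t|^2=o(N)$ for all $t=(b,B)\in\mathcal H$. By \eqref{mgf}, outside an event of probability $e^{-DN+o(N)}$,
\[
\Psi(t)\le DN\quad\text{and}\quad\Psi(t/2)\le DN\qquad\text{for all }t\in\mathcal H.
\]
Now $\Psi(t/2)=\Psi(t)/2+|t|^2/8$. By induction, $\Psi(t)\ge0$ and $|t|^2\le8DN$ along the path. Hence the process stops in fewer than $l$ moves.

By the pigeonhole principle, some admissible $t\in\mathcal H$ satisfies $EQ\lesssim E[Q;\text{the process stops at }t]$. On this event $X_t=|t|^2+o(N)$. By \eqref{mgf}, the relative density there is $e^{|t|^2/2+o(N)}$. Change the variable to $\xi^t$, apply \eqref{shift}, and discard a rare event.
\end{proof}

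\subsection{Reduction to one quadratic frequency}

For independent standard normal $p$-vectors, write $\typ(\xi_1,\dots,\xi_r)$ for the event that
\[
\mu_g\cdot\xi_i=o(N),\qquad \xi_i^\T A_g\xi_j-1\{i=j\}\tr A_g=o(N)\qquad\text{for all }g,i,j.
\]
The nonrandom tolerance $o(N)$ may be enlarged from line to line.

\begin{lemma}\label{freq}
After a translation of $Y$ and a change of $L$ that preserve the hypotheses of Proposition \ref{local}, the following holds for every fixed integer $k\ge1$. There are $x\ge0$, $\sigma\to0$ and an admissible $h=(a,H)$ such that
\begin{gather*}
\|\Delta\|_1\lesssim e^{-x}\,E|P(a+\sigma\zeta;H)|,\\
|\im h|^2\le2(1+1/k)x+o(N),\qquad |\re h|^2\le2x/k+o(N).
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: recentring.} Apply Lemma \ref{tilt} to $Q=|F|$, with $\mathcal V$ consisting of the parts of the $v_g$. Take the law of $\xi^t$ as the new reference distribution and standardize it. The new component symbols are $v_g-t$, up to negligible symbols. On $\mathcal A$, the factor $e^{-|t|^2/2}$ converts $F(\xi^t)$ into the new density ratio, up to $e^{o(N)}$. In the new notation,
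\[
\|\Delta\|_1\lesssim E[\,|P(\xi;-I)|;\typ(\xi)\,].
\]

\emph{Step 2: a small step of Fourier inversion.} For admissible $h=(a,H)$, define
\[
\mathcal M(w,h)=E[\,|P(a+\sqrt w\,\xi+\sigma\zeta;-wI+H)|;\typ(\xi)\,],
\]
where $\sigma\to0$ may also change from line to line. Step 1 gives $\|\Delta\|_1\lesssim\mathcal M(1,0)$ with $\sigma=0$. Put $\delta=1/k$. We pass from $w$ to $w'=w-\delta\ge0$.

Write $\sqrt w\,\xi=\sqrt{w'}\xi_1+\sqrt\delta\,\xi_2$, where $(\xi_1,\xi_2)$ is a rotation of $(\xi,\xi^\perp)$ and $\xi^\perp$ is an independent copy of $\xi$. The symbols $(0,A_g^2)$ are negligible, so $\max_g|A_g\xi|^2=O(N)$ outside a rare event. Given such a $\xi$ in $\typ(\xi)$, the event $\typ(\xi_1,\xi_2)$ has conditional probability at least $1/2$. This follows from \eqref{mgf} applied to $\xi^\perp$, because $\log m=o(N)$.

By \eqref{semi}, $P(z;C)=E\,P(z+i\sqrt\delta\,\xi_3;C+\delta I)$. Write $\zeta=\xi_4+i\xi_5$, and let
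\[
\Xi=(\xi_1,\dots,\xi_5),\qquad V_*=(\sqrt{w'}I,\ \sqrt\delta I,\ i\sqrt\delta I,\ \sigma I,\ i\sigma I).
\]
Then $V_*V_*^\T=w'I$ and
\[
\mathcal M(w,h)\lesssim E[\,|P(a+V_*\Xi;-w'I+H)|;\typ(\xi_1,\xi_2)\,].
\]

Apply Lemma \ref{tilt} to $\Xi$, with the statistics
\[
\mu_g\cdot\xi_3,\qquad\xi_1^\T A_g\xi_3,\qquad\xi_2^\T A_g\xi_3,\qquad\xi_3^\T A_g\xi_3-\tr A_g.
\]
The resulting symbol $t$ has linear part $b$ in the third block. Its matrix $B$ has real symmetric blocks $B_1,B_2,B_3$ in positions $(1,3),(2,3),(3,3)$ and their transposes, and is zero elsewhere. Thus
\[
|t|^2=|b|^2+\|B_1\|_F^2+\|B_2\|_F^2+\tfrac12\|B_3\|_F^2 .
\]
Since $t$ is orthogonal to every symbol in $(\xi_1,\xi_2)$ alone, \eqref{shift} shows that the restriction $\typ(\xi_1,\xi_2)$ survives the change of variable. Write $a+V_*\Xi^t=a^++V\Xi$, where $V=V_*(I-B)^{-1/2}$. We obtain
\begin{equation}\label{step}
\mathcal M(w,h)\lesssim e^{-|t|^2/2}E[\,|P(a^++V\Xi;-w'I+H)|;\typ(\xi_1,\xi_2,\xi_3)\,].
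\end{equation}
Put $H^+=H+VV^\T-w'I$ and $h^+=(a^+,H^+)$. Since $\|(I-B)^{-1}-I-B\|_F^2=o(N)$, we have, up to a negligible symbol,
\begin{equation}\label{incr}
h^+-h=\big(i\sqrt\delta\,b,\ \ 2i\sqrt{w'\delta}\,B_1+2i\delta B_2-\delta B_3\big).
\end{equation}

We now shrink the complex noise in \eqref{step}. Let $V_0=(\sqrt{w'}I,0,0,0,0)$ and $V_s=V_0+s(V-V_0)$. Consider
\[
\Phi(s)=P(a^++V_s\Xi;\ H^+-V_sV_s^\T)
\]
as an element of $L^1$ on the event $\typ(\xi_1,\xi_2,\xi_3)$. The expectation in \eqref{step} is $\|\Phi(1)\|$. The matrix $V-V_*$ has operator norm $o(1)$ and squared Frobenius norm $O(N)$. For bounded $s$ the same is therefore true of $V_sV_s^\T-w'I$. Hence \eqref{expand} applies, with $\hat h=h^+$ independent of $s$. On the typical event its random terms are $o(N)$, apart from a negligible symbol. So Lemma \ref{circles} applies and replaces $s=1$ by some $s\to0$.

Next enlarge the event to $\typ(\xi_1)$. Apply Lemma \ref{perturb} with $z'=s(V-V_*)\Xi$ and $H'=w'I-V_sV_s^\T$. What remains of the argument is $a^++\sqrt{w'}\xi_1$, plus three independent copies of $\zeta$ with coefficients $o(1)$. By rotation invariance their sum has the law of $\sigma\zeta$, for a new $\sigma\to0$. Therefore
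\[
\mathcal M(w,h)\lesssim e^{-|t|^2/2}\mathcal M(w',h^+).
\]

\emph{Step 3: summation.} Use Step 2 for $w=1,1-\delta,\dots,\delta$, and let $x=\frac12\sum|t|^2$, summed over the $k$ steps. This gives the first assertion. Note that $w'\delta+\delta^2=w\delta$ and $\sum2w\delta=1+\delta$. By \eqref{incr} and Cauchy--Schwarz, the final $h=(a,H)$ satisfies, up to $o(N)$,
\begin{gather*}
|\im a|^2\le\sum|b|^2,\qquad
\tfrac12\|\im H\|_F^2\le(1+\delta)\sum(\|B_1\|_F^2+\|B_2\|_F^2),\\
|\re h|^2\le\tfrac\delta2\sum\|B_3\|_F^2 .
\end{gather*}
These give the other two assertions.
\end{proof}

\subsection{Proof of Proposition \ref{local}}

Fix $\eta_0<\eta$. Define $\epsilon$ by $(1-\eta_0)(1-\epsilon)=1-\eta$, and put $\rho_0=\rho(\eta_0,\lambda)$. Take $x$ and $h=(a,H)$ from Lemma \ref{freq}, with $k>16$. Constants $K$ below do not depend on $k$.

By \eqref{expand}, $E|P(a+\sigma\zeta;H)|\le\exp\{|\re h|\max_g|v_g|+o(N)\}$. So $\|\Delta\|_1\lesssim\exp\{-x+K(xN/k)^{1/2}\}$. If $x/N$ exceeds a suitable constant independent of $k$, this already proves the result. We may thus assume $x\le KN$. Then
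\begin{equation}\label{first}
\|\Delta\|_1\lesssim\exp(-x+KN/\sqrt k).
\end{equation}
We now derive a second bound, in terms of the marginals.

\emph{Step 1: information inequalities.} Let $\Pi_S$ be the orthogonal projection onto the span of the columns of $L^\T$ indexed by $S$. Observing $Y_S$ is the same as observing $\Pi_S\xi$. Let $S_0$ have rate $\eta_0$, and put $\Pi=\Pi_{S_0}$. We claim that, for real symmetric $A$,
\begin{equation}\label{info}
E\,\Pi\ge\{\rho_0-o(1)\}I,\qquad E\|\Pi A\Pi\|_F^2\ge\{\rho_0^2-o(1)\}\|A\|_F^2 .
\end{equation}

Given a real vector $b=L^\T u$, use the weights of Horvitz and Thompson (1952) to define $\tilde u_j=u_j1\{j\in S_0\}/\eta_0$ and $\tilde b=L^\T\tilde u$. Then $\Pi\tilde b=\tilde b$, $E\tilde b=b$, and
\begin{equation}\label{ht}
E|\tilde b|^2=|b|^2+(\eta_0^{-1}-1)\sum_j\Sigma_{jj}u_j^2\le\{\rho_0^{-1}+o(1)\}|b|^2.
\end{equation}
Cauchy--Schwarz applied to $|b|^2=E(\Pi b\cdot\tilde b)$ gives the first claim.

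For the second, write $\Pi=\bar\Pi+\sum_jD_j$, where $\bar\Pi=E\Pi$ and the $D_j$ are the martingale differences obtained by revealing the items in turn. Since $\Pi_S$ increases with $S$, each $D_j$ is positive or negative semidefinite. Hence $\tr(D_jAD_jA)\ge0$, and $E\tr(\Pi A\Pi A)\ge\tr(\bar\Pi A\bar\Pi A)$. The second claim now follows from the first.

\emph{Step 2: moving $h$ onto observed items.} Write $a=L^\T u$. Let $l\to\infty$ slowly through the integers, and put $J=\{j:|u_j|^2>l\}$. Then $|J|=o(N)$. Define $\tilde u_j=u_j$ for $j\in J$, and use the weights above for the other items. Put $\tilde a=L^\T\tilde u$. The inequality in \eqref{ht} still holds for its real and imaginary parts.

The map $\mathcal E(A)=E(\Pi A\Pi)$ is self-adjoint for the Frobenius inner product. By \eqref{info}, its spectrum lies in $[\rho_0^2-o(1),1]$. It also contracts the operator norm. Put
\[
H^\sharp=\sum_{j<l}(1-\mathcal E)^jH,\qquad\tilde H=\Pi H^\sharp\Pi,\qquad\tilde h=(\tilde a,\tilde H).
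\]
Then $\|H^\sharp\|\le2^l\|H\|=o(1)$, and $E\tilde H-H=-(1-\mathcal E)^lH$ has squared Frobenius norm $o(N)$. Also $0\le\sum_{j<l}(1-\mathcal E)^j\le\mathcal E^{-1}$. Hence $\tilde h$ is admissible for every $S_0$, and
\[
|\re\tilde h|\le K|\re h|,\qquad E|\im\tilde h|^2\le\rho_0^{-2}|\im h|^2+o(N).
\]

We next show that $\langle\tilde h,v_g\rangle$ is concentrated. We use the following consequence of Theorem 6.7 of Boucheron et al.\ (2013). Suppose that the squared changes of a real function $Z$ of independent bits, under single flips, always sum to at most $\nu$. Then $\pr(|Z-EZ|>s)\le2e^{-s^2/(2\nu)}$.

For the real and imaginary parts of $\tilde a\cdot\mu_g$ we may take $\nu=O(lN)$. For the quadratic part, flipping item $j$ changes $\Pi$ by $\pm\omega_j\omega_j^\T$, with $\omega_j$ a unit vector. If $j\notin S_0$, then $\omega_j$ is the normalized $j$th column of $(I-\Pi)L^\T$. If $j\in S_0$, it is the normalized $j$th column of $L^\T(\Sigma_{S_0S_0})^{-1}$, the inverse being padded with zeros. By (A2), these matrices have bounded operator norm and these columns have lengths bounded below. So $\sum_j\omega_j\omega_j^\T\le KI$. The flip changes $\tr(\tilde HA_g)$ by at most $2|H^\sharp\omega_j|\,|A_g\omega_j|$, and so $\nu=O(N)$.

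Choose $l$ with $l\log(mN)=o(N)$. Then, with probability at least $1-N^{-2}$,
\begin{equation}\label{s1}
\max_g|\langle\tilde h-h,v_g\rangle|=o(N).
\end{equation}
By Markov's inequality, with probability at least $1/(N+1)$,
\begin{equation}\label{s2}
|\im\tilde h|^2\le\rho_0^{-2}|\im h|^2+o(N).
\end{equation}
Let $S'$ be an independent set of rate $\epsilon$. Then $S_0\cup S'$ has rate $\eta$ and contains $J$ with probability $\eta^{|J|}$. By Markov's inequality again, with probability at least $1-N^{-2}$,
\begin{equation}\label{s3}
E_{S'}\|\Delta_{J\cup S_0\cup S'}\|_1\le N^2\eta^{-|J|}\|\Delta\|_{(\eta)}=e^{o(N)}\|\Delta\|_{(\eta)}.
\end{equation}
Fix an $S_0$ for which \eqref{s1}--\eqref{s3} all hold.

Put $(a_s,H_s)=\tilde h+s(h-\tilde h)$. By \eqref{expand} and \eqref{s1}, Lemma \ref{circles} applies to $s\mapsto P(a_s+\sigma\zeta;H_s)\in L^1$. Together with Lemma \ref{perturb}, it gives, for some $\sigma_1\to0$,
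\begin{equation}\label{moved}
E|P(a+\sigma\zeta;H)|\lesssim E|Q(\sigma_1\zeta)|,\qquad Q(z)=P(\tilde a+z;\tilde H).
\end{equation}

\emph{Step 3: moving the noise onto observed items.} By the mean value property and Jensen's inequality, adding independent circular complex Gaussian noise to the argument of an entire function does not decrease its $L^r$ norm, for $r\ge1$. Since $L^\T L\ge\lambda I/2$,
\[
E|Q(\sigma_1\zeta)|\le\|Q(\sigma_2L^\T\zeta)\|_2,\qquad\sigma_2=\sigma_1(2/\lambda)^{1/2}.
\]
Let $S_1$ have rate $\epsilon^2$, and let $\zeta_{S_1}$ be $\zeta$ with its other coordinates set to zero. The monomials in $\zeta$ are orthogonal, and a monomial of degree $j$ involves at most $j$ coordinates. Hence
\begin{equation}\label{sparse}
\|Q(\sigma_2L^\T\zeta)\|_2^2\le E_{S_1}\|Q(z)\|_2^2,\qquad z=\epsilon^{-1}\sigma_2L^\T\zeta_{S_1}.
\end{equation}

\emph{Step 4: comparison with a marginal.} Fix $S_1$ and put $S=J\cup S_0\cup S_1$. The bounds in this step are uniform in $S_1$. By \eqref{semi}, $Q(z)=E_\xi(F\psi_z)$, where $\psi_z$ is the ratio of the complex normal density $\cN(\tilde a+z,I+\tilde H)$ to the standard one. This ratio depends only on $\Pi_S\xi$. We may therefore replace $F$ by $F_S=E(F\mid\Pi_S\xi)$, for which $\|F_S\|_1=\|\Delta_S\|_1$. With $z_1=(I+\tilde H)^{-1}z$ and $W=\psi_0F_S$, completing the square gives
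\[
Q(z)=e^{-\tilde h(z_1)}\,\mathcal BW(z_1),\qquad\mathcal BW(z)=E_\xi\big(We^{z\cdot\xi-z\cdot z/2}\big).
\]
The vector $z_1$ is circular Gaussian with covariance $o(1)$ in operator norm. So $\tilde h(z_1)$ has mean zero and a negligible symbol, and $\|e^{-\tilde h(z_1)}\|_4=e^{o(N)}$. Moreover $\|\mathcal BW(z_1)\|_4\le\|\mathcal BW(\sigma_3\zeta)\|_4$ for some $\sigma_3\to0$.

Gaussian hypercontractivity states that $\|Z\|_q\le(q-1)^{j/2}\|Z\|_2$ for $q\ge2$ and $Z$ in the $j$th Hermite chaos (Janson, 1997, Chapter 5). Let $W_j$ be the $j$th chaos component of $W$, and let $1/q+1/q'=1$. By duality, $\|W_j\|_2\le(q-1)^{j/2}\|W\|_{q'}$. Since $\mathcal B$ maps Hermite polynomials to monomials, $\|\mathcal BW_j(\sigma_3\zeta)\|_2=(2\sigma_3^2)^{j/2}\|W_j\|_2$. Thus, for fixed $q$ and large $N$,
\[
\|\mathcal BW(\sigma_3\zeta)\|_4\le\sum_{j\ge0}\{6\sigma_3^2(q-1)\}^{j/2}\|W\|_{q'}\le2\|W\|_{q'}.
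\]

Expansion \eqref{expand}, with $\tilde h$ in the role of $v_g$, gives $\log\psi_0=X_{\tilde h}-\langle\tilde h,\tilde h\rangle/2+X_e+o(N)$ with $e$ negligible. By \eqref{mgf} and H\"older's inequality,
\[
\|\psi_0\|_q\le\exp\{\tfrac12|\im\tilde h|^2+\tfrac q2|\re\tilde h|^2+o(N)\},\qquad
\|W\|_{q'}\le\|\psi_0\|_q\,\|F_S\|_1^{1-4/q}\,\|F_S\|_2^{4/q}.
\]
Take $q=\sqrt k$. We have $\|F_S\|_2\le e^{KN}$ and $|\re\tilde h|^2\le KN/k+o(N)$. With \eqref{s2} and Lemma \ref{freq}, this gives
\begin{equation}\label{marg}
\|Q(z)\|_2\le\exp\{x/\rho_0^2+KN/\sqrt k+o(N)\}\,(\|\Delta_S\|_1+e^{-N}).
\end{equation}

\emph{Step 5: conclusion.} Every nonnegative increasing set function $\varphi$ satisfies $\{E\varphi(S_1)^2\}^{1/2}\le E\varphi(S')$. For one item this is the triangle inequality for $\varphi(0)+\{\varphi(1)-\varphi(0)\}1\{1\in S_1\}$. The general case follows by treating the items one at a time. Apply this to $\varphi(S_1)=\|\Delta_{J\cup S_0\cup S_1}\|_1+e^{-N}$. By \eqref{s3}--\eqref{marg},
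\[
\|\Delta\|_1\le\exp\{(\rho_0^{-2}-1)x+KN/\sqrt k+o(N)\}\,(\|\Delta\|_{(\eta)}+e^{-N}).
\]
Take the geometric mean of this bound and the main term of \eqref{first}, with weights $\rho_0^2$ and $1-\rho_0^2$. The terms in $x$ cancel, and
\[
\|\Delta\|_1\lesssim e^{KN/\sqrt k}(\|\Delta\|_{(\eta)}+e^{-N})^{\rho_0^2}.
\]
Let $k\to\infty$ and then $\eta_0\uparrow\eta$. \qed

\section{Proof of Theorem \ref{thm1}}

\subsection{Part (b)}

Suppose the statement fails for some $\beta<\rho^2$. For each integer $j$, take a pair $f,f'$ that violates \eqref{main} with $\kappa=1/j$ and $C=j$. Put $N=-\log d_\eta(f,f')$, which is finite because $d_\eta\ge\eta^pd$. Since $d\le1$, we have $N\to\infty$ and $\log G=o(N)$. It suffices to prove $d(f,f')\le e^{-\rho^2N+o(N)}$.

List the components of both mixtures, and write $\Delta=f-f'=\sum_{g\le2G}\nu_g\,\cN(\mu_g,\Sigma_g)$ with $\sum|\nu_g|=2$.

\emph{Step 1: distant components can be distinguished.} For two components $g,g'$ and a set $T$, let
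\[
D_T=|(\mu_g-\mu_{g'})_T|^2+\|(\Sigma_g-\Sigma_{g'})_{TT}\|_F^2,
\]
and let $D(g,g')$ be its value for the full set. For normal densities whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$, the explicit formula for the affinity $\int(p_1p_2)^{1/2}$ shows the following. The marginals of the two components on $T$ have affinity at most $e^{-c_1D_T}$. The same holds after adding Gaussian noise of fixed variance.

We have $D_T=\sum_{j,k\in T}w_{jk}$, where $w$ is symmetric and nonnegative with row sums at most $R=\Lambda^2+4\mu_{\max}^2$. Adding two items to $T$ raises $D_T$ by at most $4R$. If $T$ has rate $\epsilon$, it follows that
\[
-\frac{d}{ds}\log Ee^{-sD_T}=\sum_{j,k}w_{jk}\frac{E[e^{-sD_T};\,j,k\in T]}{Ee^{-sD_T}}\ge\epsilon^2e^{-4Rs}D(g,g').
\]
So the expected affinity is at most $e^{-c_2D(g,g')}$, where $c_2>0$ does not depend on $p$ or $G$.

The expected affinity of $f_S$ and $f'_S$ is at least $1-d_\eta(f,f')\ge1/2$. It is at most $G\max e^{-c_2D(g,g')}$, the maximum being over components $g$ of $f$ and $g'$ of $f'$. Hence there are covariances $\Sigma$ of $f$ and $\Sigma'$ of $f'$ such that
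\begin{equation}\label{two}
\|\Sigma-\Sigma'\|_F^2=o(N),\qquad\min(\|\Sigma_g-\Sigma\|,\|\Sigma_g-\Sigma'\|)=o(1)\ \text{ for all }g.
\end{equation}

\emph{Step 2: localization.} Fix a small $\epsilon>0$, and define $\eta'$ by $(1-\eta')(1-\epsilon)=1-\eta$. Draw a label $Z$ with probabilities $|\nu_g|/2$, and draw $Y$ from component $Z$. Draw an independent $T$ of rate $\epsilon$. Let $W$ be $Y_T$ plus independent $\cN(0,\epsilon^{-1}I)$ noise. Given $(T,W)$ and $Z=g$, the vector $Y$ is normal with parameters
\[
\tilde\Sigma_g=(\Sigma_g^{-1}+\epsilon I_T)^{-1},\qquad\tilde\mu_g=\mu_g+\epsilon\tilde\Sigma_gI_T(W-\mu_g),
\]
where $I_T$ is the coordinate projection. The matrices $\tilde\Sigma_g$ satisfy (A2) with $\lambda'=(\lambda^{-1}+\epsilon)^{-1}$. Also
\[
\tilde\Sigma_g-\tilde\Sigma_{g'}=\tilde\Sigma_g\Sigma_g^{-1}(\Sigma_g-\Sigma_{g'})\Sigma_{g'}^{-1}\tilde\Sigma_{g'} .
\]
So differences of covariances grow by at most a constant factor in either norm, and \eqref{two} is preserved.

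Let $c_g=\operatorname{sign}(\nu_g)\,\pr(Z=g\mid T,W)$ and $\tilde\Delta=\sum c_g\,\cN(\tilde\mu_g,\tilde\Sigma_g)$. By Bayes' formula, $2\tilde\Delta(y)$ times the density of $W$ equals $\Delta(y)$ times the noise density at $W-y_T$. Moreover, $(Y_S,W)$ is a randomized function of $Y_{S\cup T}$. Hence
\begin{equation}\label{cond}
\|\Delta\|_1=2E\|\tilde\Delta\|_1,\qquad2E\|\tilde\Delta\|_{(\eta')}\le\|\Delta\|_{(\eta)}=2e^{-N}.
\end{equation}

Let $Z'$ be a second label, drawn with probabilities $|c_g|$ given $(T,W,Z)$. The probability of $(Z,Z')=(g,g')$ is at most the expected affinity of the two laws of $W$. By Step 1, $D(Z,Z')\le K_1N$ outside an event of probability $e^{-2N}$, for a large constant $K_1$. Next,
\[
\tilde\mu_g-\tilde\mu_{g'}=(I-\epsilon\tilde\Sigma_{g'}I_T)(\mu_g-\mu_{g'})+\epsilon(\tilde\Sigma_g-\tilde\Sigma_{g'})I_T(W-\mu_g).
\]
Given $T$ and $Z=g$, the last term is centred Gaussian. Its covariance has bounded operator norm and trace $O\{D(g,g')\}$. Gaussian concentration and a union bound over $g'$ give a constant $K_2$ such that
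\[
|\tilde\mu_Z-\tilde\mu_{Z'}|^2+\|\tilde\Sigma_Z-\tilde\Sigma_{Z'}\|_F^2\le K_2N
\]
outside an event of probability $e^{-N}$. Given $(T,W,Z)$, delete from $\tilde\Delta$ the components $Z'$ that violate this bound. The deleted mass $\omega$ satisfies $E\omega\le e^{-N}$. Translate so that $\tilde\mu_Z=0$.

\emph{Step 3: merging the two groups of covariances.} Let $\Sigma,\Sigma'$ now denote the transformed matrices in \eqref{two}. Let $\tau\to0$ slowly. Let $\mathcal L$ be the span of the eigenvectors of $\Sigma'-\Sigma$ whose eigenvalues exceed $\tau$ in modulus, so that $r=\dim\mathcal L=o(N)$. Let $\Sigma''$ be $\Sigma$ plus the restriction of $\Sigma'-\Sigma$ to $\mathcal L$. Then $\|\Sigma''-\Sigma'\|\le\tau$.

The matrices $\Sigma-(\lambda'-2\tau)I$ and $\Sigma''-(\lambda'-2\tau)I$ are positive definite and differ only in their $\mathcal L\times\mathcal L$ block. Let $\Gamma$ and $\Gamma'$ be their Schur complements on $\mathcal L$. These are positive semidefinite, bounded, and of rank at most $r$. Moreover,
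\[
\Sigma_*:=\Sigma-\Gamma=\Sigma''-\Gamma'\quad\text{satisfies}\quad(\lambda'-2\tau)I\le\Sigma_*\le\Sigma .
\]
Write each component in the group of $\Sigma$ as $\cN(\tilde\mu_g,\tilde\Sigma_g-\Gamma)*\cN(0,\Gamma)$, and use $\Gamma'$ for the other group. The first factors have covariances within $o(1)$ of $\Sigma_*$ in operator norm, and within $O(\sqrt N)$ of each other in Frobenius norm.

We discretize the second factor. Conditioning it on a ball of radius $O(\sqrt N)$ changes it by at most $e^{-2N}$ in $L^1$. By Carath\'eodory's theorem, some distribution on at most $\binom{l+r}{r}$ points of that ball has the same moments up to degree $l$. After convolution with the first factor, the Hermite expansion of $e^{b\cdot\xi-|b|^2/2}$ bounds the $L^1$ error by
\[
2\Big\{\sum_{j>l}(K_3N)^j/j!\Big\}^{1/2}
\]
for a constant $K_3$. This is below $e^{-2N}$ for some $l=O(N)$, and then $\binom{l+r}{r}=e^{o(N)}$.

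The resulting signed mixture satisfies the hypotheses of Proposition \ref{local} for $\lambda'$, with any one of its covariances as reference. The proposition holds for every such sequence, so its $o(N)$ term is uniform in $(T,W,Z)$. With $\rho'=\rho(\eta',\lambda')$,
\[
\|\tilde\Delta\|_1\le\omega+e^{-N}+e^{o(N)}\big(\|\tilde\Delta\|_{(\eta')}+\omega+2e^{-N}\big)^{\rho'^2}.
\]
Take expectations and use \eqref{cond} and Jensen's inequality. This gives $\|\Delta\|_1\le e^{-\rho'^2N+o(N)}$. Finally let $\epsilon\to0$. \qed

\subsection{Part (a)}

We first show that a fixed amount of added noise costs only a constant factor in the exponent.

\begin{lemma}\label{deconv}
For every $\tau>0$ there is $\omega=\omega(\tau,\lambda,\Lambda)\in(0,1)$ such that, for all $f,f'\in\cF(G,\infty)$,
\[
\|f-f'\|_1\le4G\,\|(f-f')*\cN(0,\tau I)\|_1^{\omega/2}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=f-f'=\sum\nu_g\gamma_g$, where the $\gamma_g$ are the normal components. Then $\sum|\nu_g|^{1/2}\le2\sqrt G$. Fix one component and standardize it, so that $\gamma_g=\cN(\mu_g,I+A_g)$. Let $L_g(z,\cdot)$ be the ratio of $\cN(z\mu_g,I+z^2A_g)$ to the standard normal density. Define $r\in(0,1)$ by $(r^{-2}-1)\lambda=\tau$.

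We claim that $E|L_g(z,\xi)|^{1/2}\le1$ on an open complex rectangle $\Omega\supset[r/2,1]$ that depends only on $(\tau,\lambda,\Lambda)$. In an eigenbasis of $A_g$ the expectation factorizes. Consider one coordinate, with mean $\mu$ and eigenvalue $\alpha\in[\lambda/\Lambda-1,\Lambda/\lambda-1]$. For $z$ near $[r/2,1]$, its factor is a convergent Gaussian integral. Its logarithm has the form $u(z,\alpha)+\mu^2v(z,\alpha)$, with $u$ and $v$ real analytic. We have $u(z,0)=0$ and $\partial_\alpha u(z,0)=\frac14\re(z^2)E(\xi^2-1)=0$. So $u/\alpha^2$ extends continuously to $\alpha=0$. For real $z$,
\[
u=\tfrac14\log(1+z^2\alpha)-\tfrac12\log(1+z^2\alpha/2),\qquad v=-\frac{z^2}{4(2+z^2\alpha)} .
\]
Thus $u/\alpha^2$ and $v$ are strictly negative for $z\in[r/2,1]$. The claim follows by compactness.

Put $\varphi(z)=E|\sum_g\nu_gL_g(z,\xi)|^{1/2}$. Then $\log\varphi$ is subharmonic and $\varphi\le2\sqrt G$ on $\Omega$. For $z\in[r/2,r]$, the signed density $\sum\nu_g\,\cN(z\mu_g,I+z^2A_g)$ is obtained from the original $\Delta*\cN(0,\tau I)$ by adding further noise and applying an affine map. On that segment, therefore, $\varphi\le\|\Delta*\cN(0,\tau I)\|_1^{1/2}$. Let $\omega$ be the harmonic measure of $[r/2,r]$ in $\Omega\setminus[r/2,r]$, seen from the point $1$. The maximum principle gives
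\[
\varphi(1)\le2\sqrt G\,\|\Delta*\cN(0,\tau I)\|_1^{\omega/2}.
\]
Here $\varphi(1)=\int|\Delta|^{1/2}\gamma_g^{1/2}$ for the component that was fixed, and that component was arbitrary. The lemma follows from $\|\Delta\|_1\le\sum_g|\nu_g|^{1/2}\int|\Delta|^{1/2}\gamma_g^{1/2}$.
\end{proof}

Let $\beta_0=2^{-2-\epsilon}$. Choose $\lambda_0<1$ with $\rho(1/2,\lambda_0)^2>\beta_0$. Take $\kappa_0$ and $C\ge1$ from part (b), for $\beta_0$, response rate $1/2$ and the constants $(\lambda_0,\Lambda,\mu_{\max})$.

Add $\cN(0,\tau I)$ noise to $Y$ and divide by $(1+\tau)^{1/2}$. For a large fixed $\tau$, the resulting mixtures $\bar f,\bar f'$ and all their marginals lie in the class to which these constants apply. Apply part (b) to the marginals on a set of rate $2^{-j}$. By Jensen's inequality,
\[
d_{2^{-j}}(\bar f,\bar f')\le CG^C\,d_{2^{-j-1}}(\bar f,\bar f')^{\beta_0}.
\]
Iterate from $d_1=d$ until $2^{-j}\in(\eta/2,\eta]$. Then $\beta_0^{\,j}\ge(\eta/2)^{2+\epsilon}$, and $\sum_{i\ge0}\beta_0^{\,i}\le2$. The distance $d_\eta$ increases with $\eta$ and does not increase when noise is added. Hence
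\[
d(\bar f,\bar f')\le(CG^C)^2\,d_\eta(f,f')^{(\eta/2)^{2+\epsilon}}.
\]
Lemma \ref{deconv} completes the proof. \qed

\section{Proofs of Theorems \ref{thm2} and \ref{thm4}}

Put $b^2=a_0^2+\bar Gp^2n^{-1}\log n$. We may assume $b\le1$. The likelihood argument is a standard one; see Barron and Cover (1991).

Suppose that $\Sigma\ge\lambda I$, $|\mu-\mu'|\le\epsilon$ and $\epsilon I\le\Sigma'-\Sigma\le3\epsilon I$. Then, pointwise,
\[
\cN(\mu,\Sigma)\le\exp\{3p\epsilon/(2\lambda)+\epsilon/2\}\,\cN(\mu',\Sigma').
\]
Take $\epsilon$ to be a small multiple of $1/(np)$, discretize the means and covariances, and round the weights upward to multiples of $\epsilon/\bar G$. This gives a finite set $\mathcal U$ of positive functions with $\log|\mathcal U|\le C\bar Gp^2\log n$. Every $f\in\cF(\bar G,\kappa)$ lies below some $u\in\mathcal U$, and each $u$ has integral in $[1,1+1/n]$.

Write $\bar u=u/\int u$ and $H_u^2=\int(q_{\bar u}^{1/2}-q_{f_0}^{1/2})^2$. For each $u$,
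\[
E\exp\big[\tfrac12\{\ell(u)-\ell(f_0)+nH_u^2\}\big]\le e^{1/2}.
\]
Hence $E\max_u\{\ell(u)-\ell(f_0)+nH_u^2\}\le2\log|\mathcal U|+1$. The definition of $\hat f$ and the data-processing inequality give $E\{\ell(f_0)-\ell(\hat f)\}\le Cnb^2$. For a bracket $\hat u\ge\hat f$ we obtain
\begin{equation}\label{lik}
E\,H_{\hat u}^2+n^{-1}E\{\ell(\hat u)-\ell(\hat f)\}\le Cb^2,
\end{equation}
and both terms on the left are nonnegative.

The normalized bracket is within $2/n$ of $\hat f$ in $L^1$. By (A4), $d_\eta(\hat f,f_0)\le d(q_{\hat f},q_{f_0})$. So \eqref{lik} gives $E\,d_\eta(\hat f,f_0)\le Cb$. By Pinsker's inequality, some $f^*\in\cF(\bar G,\kappa)$ satisfies $d(f^*,f_0)\le b$. Apply Theorem \ref{thm1} to $(\hat f,f^*)$ and use Jensen's inequality. This gives $E\,d(\hat f,f_0)\le C\bar G^Cb^\beta$.

Now let $m_u$ be the conditional mean of $U(Y)$ given the incomplete record, computed under $\bar u$. Define $m_{\hat f}$ in the same way, and let $\mathbb P_n$ denote the sample average. The error of $\hat\theta$ splits into four terms.
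\begin{enumerate}
\item Given the data and the $M_{ig}$, the estimator $\hat\theta$ has mean $\mathbb P_nm_{\hat f}$ and variance at most $1/n$.
\item At a record with pattern $r$, the conditional law under $\hat u$ contains that under $\hat f$ with weight $\hat f_r/\hat u_r$. Hence $|m_{\hat f}-m_{\hat u}|\le2\log(\hat u_r/\hat f_r)$. By \eqref{lik}, $E\,\mathbb P_n|m_{\hat f}-m_{\hat u}|\le Cb^2$.
\item Hoeffding's inequality gives $E\max_u|\mathbb P_nm_u-\int m_uq_{f_0}|\le Cb$.
\item By (A3), $\int m_uq_{\bar u}=\int U\bar u$. So $|\int m_uq_{f_0}-\int U\bar u|\le2H_u$.
\end{enumerate}
Together these give $E|\hat\theta-\int U\hat f|\le Cb$. This proves Theorem \ref{thm2} and Remark \ref{rem}.

For Theorem \ref{thm4}, round the weights separately at each level of $X$. This adds $C\bar GJ\log n$ to $\log|\mathcal U|$. Include the distribution of $X$ as a factor in $q_f$, where it cancels from likelihood ratios as $\pi$ does. Normalize each bracket within each level. The argument above then bounds the average over $X$ of $d_\eta\{\hat f(\cdot\mid X),f_0(\cdot\mid X)\}$. Apply Theorem \ref{thm1} at each level, and use Jensen's inequality over $X$. The four error terms are bounded as before. \qed

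\section{Proof of Theorem \ref{thm3}}

We use two mixing distributions on interlacing grids, a device familiar from deconvolution (Fan, 1991), here applied to a variance parameter.

Put $N=\log n$. Form $r=\lceil N^{7/2}\rceil$ disjoint blocks of $b=\lceil N^{5/4}\rceil$ items. Let the columns of $V$ be the normalized indicators of the blocks. For $s\in[\lambda,1]$, the density $\cN\{0,I-(1-s)VV^\T\}$ satisfies (A1)--(A2). Fix $s_0\in(\lambda,1)$, $c\in(0,\eta^{-1}-1)$ and $v\in(1/2,1)$.

\emph{The incomplete records.} Suppose $k\ge1$ items of a block are observed. Their sum is sufficient for $s$, and after rescaling it is $\cN(0,s+b/k-1)$. By Hoeffding's inequality, $b/k-1\ge c$ in all blocks, outside an event of probability $n^{-2}$ that is independent of $Y$. Outside this event, the incomplete record can be generated from $Z\sim\cN\{0,(s+c)I_r\}$ without knowledge of $s$.

Reparametrize by $x$, where
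\[
\frac1{s+c}=\frac{1-x\sqrt{2/r}}{s_0+c},\qquad\text{and put}\qquad X=\frac{|Z|^2/(s_0+c)-r}{\sqrt{2r}} .
\]
The likelihood ratio of $Z$ against $x=0$ is $e^{xX-\psi(x)}$, where
\[
\psi(x)=-x\sqrt{r/2}-\tfrac r2\log(1-x\sqrt{2/r}).
\]
Since $N^3/r\to0$, we have $\psi(x)=x^2/2+o(1)$ for $|x|=O(\sqrt N)$.

\emph{The two mixtures.} Let $\omega=\sqrt N/v$. Consider the points $x_j=j\pi/\omega$ with $|x_j|\le K\sqrt N$, for a large constant $K$. Let $f_+$ use the even $j$ and $f_-$ the odd $j$, with weights proportional to $\exp\{\psi(x_j)-x_j^2/(2v)\}$. There are $O(N)$ components, and $|s-s_0|=O(N^{-5/4})$ for each of them. So $f_\pm\in\cF(G,\kappa)$ for large $n$.

The weights are proportional to $\exp\{-(v^{-1}-1)x_j^2/2+o(1)\}$. Together with Chernoff's bound for $X-x_j$, this shows that $|X|\le K\sqrt N/2$ with probability at least $1-n^{-2}$ under either mixture, if $K$ is large.

Up to a common function of $X$ and normalizing constants, the two densities of $Z$ are
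\[
\sum_{j\ \mathrm{even}}e^{-(x_j-vX)^2/(2v)}\qquad\text{and}\qquad\sum_{j\ \mathrm{odd}}e^{-(x_j-vX)^2/(2v)} .
\]
Each grid has spacing $2\pi/\omega$. By Poisson summation, each sum over the infinite grid equals
\[
\omega\{v/(2\pi)\}^{1/2}\{1+O(e^{-v\omega^2/2})\}.
\]
On $|X|\le K\sqrt N/2$, truncating the grid changes it by $O(n^{-2})$. So the ratio of the sums is $1+O(n^{-1/(2v)})$ there. Integrating over this set shows the same for the ratio of the normalizing constants.

The squared Hellinger distance between the two laws of an incomplete record is therefore $O(n^{-1/v})=o(1/n)$. The total variation distance between the two laws of the sample tends to zero.

\emph{The estimand.} Within a component, $T=|V^\T Y|^2$ has the law of $s\chi^2_r$. Let
\[
t=\frac{\omega}{(s_0+c)\sqrt{2r}},\qquad U=\cos\{t(T-rs_0)\},\qquad\rho_1=\frac{s_0}{s_0+c}.
\]
At $x_j$ we have $s=s_0+(s_0+c)x_j\sqrt{2/r}+O(N/r)$. Uniformly in $j$,
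\[
Ee^{it(T-rs_0)}=e^{-itrs_0}(1-2its)^{-r/2}=\exp\{i\omega x_j-\rho_1^2\omega^2/2+o(1)\}.
\]
Since $e^{i\omega x_j}=(-1)^j$, it follows that
\[
\int Uf_\pm=\pm\{1+o(1)\}\,n^{-\rho_1^2/(2v^2)}.
\]
By Le Cam's two-point inequality, the maximum risk of any estimator is at least a constant multiple of $n^{-\rho_1^2/(2v^2)}$. Finally, $\rho_1/v\to\rho$ as $s_0\downarrow\lambda$, $c\uparrow\eta^{-1}-1$ and $v\uparrow1$. \qed

\section*{References}
\begin{list}{}{\leftmargin 0.6cm \itemindent -0.6cm \itemsep 0pt}\small
\item Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2018). Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. \emph{Advances in Neural Information Processing Systems} 31.
\item Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 187--214.
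\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. \emph{Adv. Math.} 299, 396--450.
\item Ch\'erief-Abdellatif, B.-E. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.
\item Di Zio, M., Guarnera, U. and Luzi, O. (2007). Imputation through finite Gaussian mixture models. \emph{Comput. Statist. Data Anal.} 51, 5305--5316.
\item Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 62--95.
\item Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 1548--1596.
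\item Even, B. (2026). Clustering Gaussian mixtures with missing data: computational and statistical thresholds. arXiv:2612.03565.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.
\item Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. \emph{Biometrika} 98, 119--132.
\item Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. \emph{Bernoulli} 20, 1029--1058.
\item Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.
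\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
\item Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. \emph{Statist. Med.} 16, 39--56.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63, 581--592.
\item Rubin, D. B. (1996). Multiple imputation after 18+ years. \emph{J. Amer. Statist. Assoc.} 91, 473--489.
\item Sang, H. and Kim, J. K. (2018). Semiparametric fractional imputation using Gaussian mixture models for handling multivariate missing data. arXiv:1809.05976.
\item Sun, B. and Tchetgen Tchetgen, E. J. (2018). On inverse probability weighting for nonmonotone missing at random data. \emph{J. Amer. Statist. Assoc.} 113, 369--379.
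\item Zou, Y., Hu, H., Kremling, G. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
\end{list}

\end{document}
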